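# A short proof of the sample complexity bound for learning Latent $k$-polytopes

Claude

*Autonomous unpublished manuscript*

## Abstract

Bhattacharyya and Kannan (2020) showed that the vertices of a well separated latent $k$-polytope in $\mathbb R^d$ can be learned from $O^*(dk/\beta)$ perturbed samples. The hard step of their proof is a Vertex Set Certificate Theorem, which rests on separating hyperplanes and a region constructed around each vertex. We give a self-contained proof of their main theorem in which that construction is replaced by a single averaging inequality. The hypotheses are unchanged. The learner solves at most $\binom{n}{\gamma n}^{(k+1)/2}$ small linear programs, and does not need to know the diameter of the polytope, its separation, or the noise level.

## 1. Introduction

In many latent variable models, including topic models and mixed membership block models, each observation is a noisy copy of a hidden point in a polytope with $k$ vertices. Recovering the vertices is the Latent $k$-polytope (**LKP**) problem. Theorem 4.1 of (Bhattacharyya & Kannan, 2020b), a paper we refer to as BK, bounds its sample complexity, and their upper bounds for Ad-mixtures are deduced from it.

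Their learner averages subsets of the data and looks for $k$ averages whose convex hull nearly contains all the others. The difficulty, as BK point out, is to show that such averages lie near the vertices. The aim of this note is to remove that difficulty.

**Contributions**

**A direct bound at each vertex:** If a vertex of $K$ is farther than $2\varepsilon\,\mathrm{Dia}(K)$ from the hull of the other vertices, then its distance to any finite set $X\subseteq K$ is at most $1/(2\varepsilon)$ times its distance to the hull of $X$ (Lemma 4.4). The proof is one identity followed by one average. It uses no separation theorem, no auxiliary regions and no argument by contradiction.

**The theorem at full strength:** We obtain the sample bound of BK under their hypotheses, with a third of their error (Theorem 4.1). Their statement allows $\binom n{\gamma n}^{k}$ convex programs, while the enumeration in Step 3 of their proof uses $\binom n{\gamma n}^{k+1}$. By searching only half of the sample, we stay within the stated number.

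## 2. Related work

Subset averaging was introduced for this problem in (Bhattacharyya & Kannan, 2020a). The covering criterion behind our learner comes from BK, as does the use of a union bound and a Chernoff bound in Lemma 4.3. The difference lies in the geometry. As outlined in their Section 4, BK choose a separating direction for each vertex and define a thin region in that direction. They prove that every region contains an output point, and then show by contradiction that such a point puts almost all its weight on the vertex. Lemma 4.4 replaces all four steps.

The comparison between distance to a vertex and weight on that vertex, inequality (7) below, is not new. Estimates of this kind are used for near-separable nonnegative matrix factorization by (Arora et al., 2012) and (Gillis, 2013, Lemmas 3 and 4 of the arXiv version). Our observation is that averaging this comparison gives all the geometry the theorem needs. The result is a reverse triangle inequality, in the spirit of (Diaz & Metcalf, 1966). A related statement is Lemma 1(b) of (Nguyen, 2015), which is Euclidean and imposes an angle condition on both polytopes being compared.

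Later work on **LKP** determines $k$ under a stronger separation condition (Bhattacharyya et al., 2021), and gives efficient algorithms through random separating hyperplanes and a pruning procedure (Bhattacharyya et al., 2024). The latter concerns Euclidean error under a spectral bound on the noise, which is a different setting from ours. None of these results is invoked below.

## 3. Preliminaries

### 3.1. The LKP model

Let $M$ be an unknown $d\times k$ matrix with columns $M_1,\dots,M_k$, and let $K=CH(M_1,\dots,M_k)$, where $CH$ denotes convex hull. Let $\Delta$ be the set of probability vectors in $\mathbb R^k$. Independently for $j=1,\dots,n$, a weight vector $W_j\in\Delta$ is drawn from a prior. An observation $A_j\in\mathbb R^d$ is then drawn with conditional mean $P_j=MW_j\in K$. Only the $A_j$ are seen.

### 3.2. Sample complexity

Throughout, $\|\cdot\|$ is the $\ell_1$ norm and $\nu$ is the diameter of $K$ in this norm. For sets $X,Y$, put
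$$\mathrm{Dist}(X,Y)=\max_{x\in X}\min_{y\in Y}\|x-y\|,\qquad D(X,Y)=\max\{\mathrm{Dist}(X,Y),\mathrm{Dist}(Y,X)\}.$$
A point is identified with the corresponding singleton.

A *learner* is a deterministic algorithm that maps the observations to $k$ points $v_1,\dots,v_k$. It succeeds if $D(\{v_1,\dots,v_k\},\{M_1,\dots,M_k\})\le\varepsilon\nu$. Its *sample complexity* is the number of samples it needs to succeed with probability above $0.99$.

## 4. Sample complexity of LKP by averaging

**Notations:** For $R\subseteq[n]$, we write $A_R,P_R,W_R$ for the averages of $A_j,P_j,W_j$ over $j\in R$. Thus $P_R=MW_R\in K$. The $\ell$-th coordinates of $W_j$ and $W_R$ are $W_{\ell,j}$ and $W_{\ell,R}$. The average noise is $E_R=A_R-P_R$.

The parameters are $\varepsilon\in(0,1)$, $\beta>0$ and $\gamma\in(0,\frac1{2k}]$, with $\gamma n$ an integer as in BK. Set
$$s=\gamma n,\qquad m=\lfloor n/2\rfloor,\qquad r=\lfloor s/2\rfloor,\qquad \rho=\varepsilon^2/12,\qquad \delta=\rho\nu .$$

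### 4.1. The learner and why it works

> **Learner.** Form $U=\{A_R:\ R\subseteq[m],\ |R|=r\}$. Return a tuple $(v_1,\dots,v_k)\in U^k$ that minimizes $\mathrm{Dist}\big(U,CH(v_1,\dots,v_k)\big)$, breaking ties in a fixed order.

Averaging suppresses the noise, so $U$ lies near $K$ and has a point near each vertex. The hull of the output therefore passes near each vertex $M_\ell$.

Now the distance from a point $Mw$ to $M_\ell$ is comparable to $1-w_\ell$, which is an *affine* function of $w$. If an affine function is small at a convex combination of some points, it is small at one of those points. So one of the outputs is itself near $M_\ell$.

We use $(m,r)$ in place of $(n,s)$ only to reduce the number of programs.

### 4.2. Assumptions and the main theorem

The three assumptions are those of BK.

**Well Separated Assumption.** For every $\ell\in[k]$,
$$\mathrm{Dist}\big(M_\ell,\,CH(M_{\ell'}:\ell'\ne\ell)\big)>2\varepsilon\nu. \tag{1}$$

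**Vertex Proximate Assumption.** For every $\ell\in[k]$,
$$\Pr\big(W_{\ell,j}>1-\varepsilon^2/12\big)\ge2\gamma. \tag{2}$$

**Aggregate Sub-gaussian Assumption.** For every $T\subseteq[n]$ with $|T|=\gamma n$, every $y\in\{-1,1\}^d$ and every $\lambda\ge0$,
$$\Pr\big(y\cdot E_T\ge\lambda\nu\big)\le6\exp(-\beta\lambda^2|T|). \tag{3}$$

Assumption (3) cannot hold for both $y$ and $-y$ when $\nu=0$. Hence $\nu>0$, $k\ge2$ and $\gamma\le1/4$.

**Theorem 4.1** *There is an absolute constant $c$ (one may take $c=10^5$) with the following property. Suppose that (1), (2) and (3) hold, and that*
$$n\ge\max\Big(\frac{c\ln(ck)}{\gamma},\ \frac{cd}{\beta\gamma\varepsilon^4}\Big),\qquad \beta\ge\frac{c\ln(1/\gamma)}{\varepsilon^4}. \tag{4}$$
*Then the learner can be run by solving at most $\binom n{\gamma n}^{(k+1)/2}\le\binom n{\gamma n}^k$ linear programs, each of size $\mathrm{poly}(n,d)$. With probability greater than $0.99$, its output can be numbered so that $\|v_\ell-M_\ell\|\le\varepsilon\nu/3$ for all $\ell$. In particular,*
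$$D(\{v_1,\dots,v_k\},\{M_1,\dots,M_k\})\le\varepsilon\nu .$$

**Corollary 4.2** *Suppose that (1), (2), (3) and the condition on $\beta$ in (4) hold, with $\gamma=\mathrm{poly}(\varepsilon)/k$ and $d>\beta\ln(10k)$. Then $O\big(dk/(\beta\,\mathrm{poly}(\varepsilon))\big)$ samples suffice.*

The corollary holds because, in this regime, the first term of the maximum in (4) is at most a constant times the second. The theorem needs one probabilistic lemma and one geometric lemma.

**Lemma 4.3** *Under (2), (3) and (4), the following both hold with probability greater than $0.99$.*

*(a) $\|E_R\|\le\delta$ for every $R\subseteq[m]$ with $|R|=r$.*

*(b) For every $\ell$ there is a set $S_\ell\subseteq[m]$ with $|S_\ell|=r$ and $W_{\ell,S_\ell}>1-\rho$.*

**Proof:** By (4), $s\ge c\ln(ck)$, so $r\ge s/3$.

(a) Let $B=\beta(\rho/7)^2s=\beta\varepsilon^4s/7056$. By (4), $B\ge14d$ and $B\ge14s\ln(1/\gamma)$. We have $\|x\|=\max_{y\in\{-1,1\}^d}y\cdot x$ and $\binom ns\le(e/\gamma)^s\le\gamma^{-2s}$. So (3) and a union bound give $\|E_T\|\le\delta/7$ for all $T$ of size $s$, except with probability at most
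$$6\cdot2^d\gamma^{-2s}e^{-B}\le6e^{-B/2}\le6e^{-s}.$$
The bound $\delta/7$ extends to every larger set, because its average is the mean of the averages of its $s$-subsets. Let $T$ consist of the last $s$ indices, which lie outside $[m]$. For $R$ as in (a),
$$r\|E_R\|=\|(r+s)E_{R\cup T}-sE_T\|\le(r+2s)\,\delta/7\le r\delta .$$

(b) Let $N_\ell$ count the $j\le m$ with $W_{\ell,j}>1-\rho$. It suffices that $N_\ell\ge r$. Markov's inequality, (2) and $\gamma m\ge r-1/8$ give
$$\Pr(N_\ell<r)\le2^r\,\mathbb E\,2^{-N_\ell}\le2^r(1-\gamma)^m\le2(2/e)^r\le2e^{-s/10}.$$

The total failure probability is at most $6e^{-s}+2ke^{-s/10}<0.01$. ∎

**Lemma 4.4** *Under (1), for every $\ell$ and every finite nonempty $X\subseteq K$,*
$$2\varepsilon\,\mathrm{Dist}(M_\ell,X)\le\mathrm{Dist}\big(M_\ell,CH(X)\big). \tag{5}$$

**Proof:** For any $w\in\Delta$ there is a point $q\in CH(M_{\ell'}:\ell'\neq\ell)$ with
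$$Mw-M_\ell=(1-w_\ell)(q-M_\ell). \tag{6}$$
Since $2\varepsilon\nu\le\|q-M_\ell\|\le\nu$,
$$2\varepsilon\nu\,(1-w_\ell)\le\|Mw-M_\ell\|\le\nu\,(1-w_\ell). \tag{7}$$
Write the points of $X$ as $x_i=Mw^{(i)}$ with $w^{(i)}\in\Delta$, and let $(\lambda_i)$ be any probability vector. Apply the upper bound in (7) to each $w^{(i)}$ and the lower bound to $\sum_i\lambda_iw^{(i)}$:
$$2\varepsilon\min_i\|x_i-M_\ell\|\ \le\ 2\varepsilon\nu\sum_i\lambda_i\big(1-w^{(i)}_\ell\big)\ \le\ \Big\|\sum_i\lambda_ix_i-M_\ell\Big\|. \qquad\blacksquare$$

**Proof (of Theorem 4.1):** Assume that (a) and (b) of Lemma 4.3 hold.

**Step 1: The minimum is at most $3\delta$.** Put $a_\ell=A_{S_\ell}\in U$. By (a), (b) and (7),
$$\|a_\ell-M_\ell\|\le\|E_{S_\ell}\|+\|MW_{S_\ell}-M_\ell\|\le2\delta .$$
Each $A_R\in U$ is within $\delta$ of $P_R=\sum_\ell W_{\ell,R}M_\ell$, and hence within $3\delta$ of $\sum_\ell W_{\ell,R}\,a_\ell$. So the tuple $(a_1,\dots,a_k)$ has objective value at most $3\delta$, and therefore so does the output.

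**Step 2: From the hull to the vertices.** Write the output as $v_i=A_{R_i}$, and let $X=\{P_{R_1},\dots,P_{R_k}\}\subseteq K$. The vertex $M_\ell$ is within $2\delta$ of $a_\ell$. By Step 1, $a_\ell$ is within $3\delta$ of a convex combination of the $v_i$. By (a), that point is within $\delta$ of the same combination of the $P_{R_i}$. Hence $\mathrm{Dist}(M_\ell,CH(X))\le6\delta$.

By Lemma 4.4 and (a), some $i$ satisfies
$$\|v_i-M_\ell\|\le\frac{6\delta}{2\varepsilon}+\delta\le\frac{4\delta}{\varepsilon}=\frac{\varepsilon\nu}{3}.$$
Distinct vertices are more than $2\varepsilon\nu$ apart by (1), so they receive distinct indices $i$. As there are $k$ vertices and $k$ indices, this is a bijection.

**Step 3: Counting the programs.** The distance from $u\in U$ to $CH(v_1,\dots,v_k)$ is the value of the linear program
$$\min\ \mathbf 1\cdot t\quad\text{subject to}\quad -t\le u-\sum_i\lambda_iv_i\le t,\quad \lambda\in\Delta,\quad t\in\mathbb R^d .$$
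Its size is $\mathrm{poly}(n,d)$, since $k\le1/(2\gamma)\le n$. The learner solves one such program for each choice of $(u,v_1,\dots,v_k)$, so at most $\binom mr^{k+1}$ in all.

Choosing $r$ indices from each of two disjoint $m$-subsets of $[n]$ shows that $\binom mr^2\le\binom n{2r}$. Also $\binom n{2r}\le\binom ns$, because $2r\le s\le n/2$. The number of programs is thus at most $\binom ns^{(k+1)/2}$. ∎

**Remark 4.1** Step 2 also proves the Vertex Set Certificate Theorem (Theorem 4.6 of BK) under (1), with $\varepsilon\nu/3$ in place of $\varepsilon\nu$. The three tolerances in that theorem are exactly $\delta$, $2\delta$ and $3\delta$. This step works in any norm and does not require the vertices to be affinely independent.

**Remark 4.2** The proof separates accuracy from separation. Take any $0<\rho\le\varepsilon^2/12$, assume (2) with threshold $1-\rho$, and replace $\varepsilon^4$ by $144\rho^2$ in (4). The same argument then gives error at most $4\rho\nu/\varepsilon$.

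## 5. Conclusion

The sample complexity bound for **LKP** follows from two standard tail estimates and one geometric fact: the distance to a well separated vertex is comparable to an affine function of the mixing weights. Since the hypotheses are those of BK, Theorem 4.1 can be used wherever their main theorem is used. As in BK, the learner is an exhaustive search and takes exponential time.
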